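# Minimality of Move-To-Front and Randomized List Factoring in Relative Worst Order Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** Relative worst order analysis compares two online algorithms on their respective worst orderings of the same requests. For static list accessing, Ehmsen, Kohrt, and Larsen used list factoring to prove that Move-To-Front, Time-Stamp, and Frequency-Count are equivalent under this measure and better than Transpose. We strengthen their results in two directions, for every fixed list length $\ell\ge2$. First, we characterize all deterministic online algorithms that are equivalent to Move-To-Front, and prove that no deterministic online algorithm is better, even with paid transpositions. Second, we establish list factoring against an oblivious adversary for a class of randomized algorithms with independent, stationary move-to-front decisions, including BIT and Randomized-Move-To-Front. One evenly spaced ordering is worst for each of them up to an additive constant, which yields exact ratios. We also answer an open question by showing that the two main hypotheses of the original factoring lemma are independent.

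## 1 Introduction

In the static list accessing problem, an online algorithm reorganizes a linear list so as to keep the cost of searching it low [17,7]. Relative worst order analysis [8] evaluates such algorithms by letting each face its own worst ordering of a common multiset of requests. Definitions are given in Sections 2 and 3.

Our point of departure is the work of Ehmsen, Kohrt, and Larsen [11]; see also the survey [9]. They proved a list factoring lemma for algorithms with two properties, the *pairwise property* and the *worst order projection property*. With it, they showed that Move-To-Front (MTF), Time-Stamp (TS), and Frequency-Count (FC) are equivalent. They also proved that the ratio of Transpose (TRANS) to MTF is at least $\ell/2$ on lists of length $\ell$, and that the randomized algorithms BIT and Randomized-Move-To-Front (RMTF) are incomparable.

Our main result, Theorem 3, replaces the three equivalent algorithms by a complete description of their equivalence class among deterministic online algorithms. It assumes neither of the two properties and allows paid transpositions. Such an algorithm is equivalent to MTF if and only if its partial cost is at most twice that of the best static list, up to a term sublinear in the number of requests. Moreover, any deterministic online algorithm that is at least as good as MTF is equivalent to it. Thus, the three algorithms of [11] cannot be improved without randomization.

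We obtain the following further results.

- Consider a rule that moves the accessed item to a position determined by its current position, and always advances it unless it is already first. We determine the exact ratio of every such rule to MTF. For TRANS, it is $\ell/2$ (Theorem 4).
- For the *stationary* randomized algorithms defined in Section 2, we find a common worst ordering and a formula for its expected cost, both up to an additive constant (Theorem 2). List factoring then gives upper as well as lower bounds (Theorem 5). For instance, the ratios of BIT and RMTF to MTF are $\frac{3\ell+1}{4\ell}$ and $\frac{2\ell+1}{3\ell}$.
- Neither of the two properties implies the other, which settles the first open problem of [11]. The factoring lemma is false if only the pairwise property is assumed (Theorem 1).
- A randomized version of FC is at least as good as every online algorithm. Its ratio to MTF is $\frac{\ell+1}{2\ell}$ (Theorem 6).

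Several ingredients come from earlier work. List factoring, and the factor two between MTF or FC and the best static list, are due to Bentley and McGeoch [5]. Requesting the last item of the list is the classical lower bound strategy, credited to Karp and Raghavan in [14]; its version for multisets is from [11]. The inversion count in Theorem 4 is that of Sleator and Tarjan [17]. Our description of stationary algorithms follows the critical request viewpoint of Ambühl, Gärtner, and von Stengel [3]. Evenly spaced sequences are known to be extremal in queueing and routing [13,2]. Finally, Blum, Chawla, and Kalai [6] showed that a randomized algorithm can come within a factor $1+\varepsilon$ of the best static list, and the algorithm in Theorem 6 is an instance of Hannan's perturbed leader method, as developed by Kalai and Vempala [15]. What that theorem adds is optimality under the relative worst order ratio.

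For optimality results in other models, see [4] on MTF under locality of reference and [10] on TRANS under independent requests.

## 2 List Accessing

We fix an initial list $\mathcal L$ of $\ell\ge2$ items. Serving a request to the item at index $j$ costs $j$. Afterwards, that item may be moved forward for free. Any other transposition of adjacent items is *paid* and costs one. In particular, a request costs at least the index that its item has when the request is revealed.

We write $A(I)$ for the cost of algorithm $A$ on the sequence $I$, and $A^\star(I)=A(I)-|I|$ for its *partial cost*. For a randomized algorithm, these are expected costs, and $I$ is chosen without knowledge of the random choices. Additive constants may depend on $\ell$ and on the algorithms, but not on $I$.

The deterministic algorithms of [11] treat the accessed item $x$ as follows.

- MTF moves $x$ to the front.
- FC moves $x$ just far enough to precede all items with fewer requests so far.
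- TS [1] moves $x$ just far enough to precede all items requested at most once since the previous request to $x$. On the first request to $x$, it does nothing.
- TRANS moves $x$ one position forward, if possible.

A *position rule* is given by a function $f$ with $f(1)=1$ and $f(k)<k$ for $2\le k\le\ell$. It moves an item accessed at index $k$ to index $f(k)$. Both MTF and TRANS are position rules.

A *stationary algorithm* is given by a shift-invariant distribution on subsets of $\mathbb Z$. Each item $x$ independently draws a set $Z_x$ from this distribution. The $i$th request to $x$ moves $x$ to the front if $i\in Z_x$, and otherwise changes nothing. Let
$$p_k=\Pr[\,0\in Z_x\text{ and }1,\dots,k-1\notin Z_x\,],\qquad k\ge1 .$$
By shift invariance, $p_k$ is the probability that the largest element of $Z_x$ below a given integer $i$ is $i-k$. We call this $k$ the *age* at $i$. As part of the definition, we require the age to have finite mean, that is, $\sum_kp_k=1$ and $\mu=\sum_kkp_k<\infty$. Note that $p_1\ge p_2\ge\cdots$, since the defining events are nested.

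For MTF, $p_1=1$. For BIT [16], $Z_x$ is the set of even or of odd integers with equal probability, so $p_1=p_2=\frac12$. For RMTF, each integer belongs to $Z_x$ independently with probability $\frac12$, so $p_k=2^{-k}$. The class also contains the COUNTER and RANDOM RESET algorithms [16] and the Markov-Move-To-Front family [12], when their chains start in the stationary distribution.

Let $n_x=n_x(I)$ be the number of requests to $x$ in $I$, and define
$$S(I)=\sum_{\{x,y\}}\min(n_x,n_y),\qquad M(I)=|I|+2S(I),$$
where the sum is over pairs of distinct items. If the counts in sorted order are $n_1\ge\dots\ge n_\ell$, then $S(I)=\sum_i(i-1)n_i$ and $M(I)=\sum_i(2i-1)n_i$. So $S(I)$ is the partial cost of the best static list. We have
$$0\le S(I)\le\tfrac{\ell-1}{2}|I|,\qquad |I|\le M(I)\le\ell|I|, \tag{1}$$
and both upper bounds are attained when all counts are equal.

## 3 Relative Worst Order Analysis

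Let $A_W(I)$ be the maximum of $A(J)$ over all orderings $J$ of the requests in $I$, and let $A_W^\star(I)=A_W(I)-|I|$. Following [8,11], put
$$c_u(A,B)=\inf\{c\mid\exists b\ \forall I: A_W(I)\le c\,B_W(I)+b\},$$
$$c_l(A,B)=\sup\{c\mid\exists b\ \forall I: A_W(I)\ge c\,B_W(I)-b\}.$$
Since costs are unbounded, $c_l\le c_u$. The *relative worst order ratio* $\mathrm{WR}_{A,B}$ is $c_l(A,B)$ if $c_u(A,B)\le1$, and $c_u(A,B)$ if $c_l(A,B)\ge1$. In the remaining case, the algorithms are *incomparable*.

We say that $A$ is *at least as good as* $B$ if $c_u(A,B)\le1$, and *better* if also $c_l(A,B)<1$. The algorithms are *equivalent* if $c_l=c_u=1$. The corresponding bounds for partial costs are denoted $c_l^\star$ and $c_u^\star$.

## 4 List Factoring

Suppose that $A$ uses no paid transpositions. Its partial cost is then a sum over pairs, where $\{x,y\}$ is charged one whenever a request to one of the two items finds the other in front of it.

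Let $I_{xy}$ consist of the requests to $x$ and $y$ in $I$. Costs on $I_{xy}$ refer to the two-item list induced by $\mathcal L$. The algorithm has the *pairwise property* if the charge to $\{x,y\}$ on $I$ always equals $A^\star(I_{xy})$. This implies
$$A_W^\star(I)\le\sum_{\{x,y\}}A_W^\star(I_{xy}). \tag{2}$$
It has the *worst order projection property* if every $I$ has a worst ordering $J$ such that each $J_{xy}$ is a worst ordering of $I_{xy}$. The two properties together give equality in (2).

A weaker condition suffices for factoring. We say that an algorithm with the pairwise property *factors* if the two sides of (2) differ by at most a constant. The argument of [11, Lemma 1] then reads as follows.

**Lemma 1.** *Suppose that $A$ has the pairwise property, that $B$ factors, and that $c\ge0$. If $A_W^\star(I_{xy})\le c\,B_W^\star(I_{xy})+O(1)$ for all $I$ and all pairs, then $A_W^\star(I)\le c\,B_W^\star(I)+O(1)$. For $c\ge1$, the same holds for full costs.*

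*Proof.* Apply (2) to $A$, sum the assumed inequalities, and use that $B$ factors. For full costs, add $|I|\le c|I|$. ∎

The assumption on $B$ cannot be reduced to the pairwise property.

**Theorem 1.** *Among deterministic algorithms without paid transpositions, the following hold already on three items.*

*(a) Some algorithm has the worst order projection property but not the pairwise property.*

*(b) Some algorithm $P$ has the pairwise property but does not factor. Hence, it lacks the worst order projection property.*

*(c) Some algorithm $Q$ with the pairwise property satisfies $Q_W^\star(I_{uv})=P_W^\star(I_{uv})+O(1)$ for all $I$ and all pairs $\{u,v\}$, and yet $c_u(Q,P)>1$.*

*Proof.* Let $\mathcal L=(x,y,z)$.

For (a), move the accessed item to index two if it is behind that index, and otherwise do nothing. On two items, this algorithm is static. Every ordering of a projection is therefore worst, and the projection property holds. On $\langle z,y\rangle$, the pair $\{y,z\}$ is charged two, whereas the cost on the list $(y,z)$ is one.

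For (b) and (c), cut the requests to each item into consecutive *blocks* of prescribed sizes. The last request of a block is called a *move*, and its *weight* is the size of the block. A move brings the item to the front, and other requests change nothing. Such an algorithm has the pairwise property.

In $P$, the block sizes of every item repeat the pattern $1,2,2,3$. In $Q$, the same is true of $x$ and $z$, while $y$ repeats
$$1,2,3,\ 1,2,3,\ 1,2,3,\ 2,2,2 .$$

*Two items.* A move of $u$ is *hit by* $v$ if $v$ has moved since the previous move of $u$, or since the start if there is none. Each move of $v$ hits at most one move of $u$. Let $w(u|v)$ be the total weight of the moves of $u$ that are hit by $v$.

Outside its first block, $u$ can be behind $v$ only if $v$ has moved since the last move of $u$. Consequently, if all blocks are complete, the charge to $\{u,v\}$ is at most
$$w(u|v)+w(v|u)+1 . \tag{3}$$
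Incomplete final blocks add at most four.

Suppose that $u$ has $m$ complete blocks and $v$ has at least $m$. Let $T_{uv}$ be the total size of the $m$ blocks of $u$ and the $m$ largest blocks of $v$. By (3), every ordering costs at most $T_{uv}+5$. Conversely, request each block as a single run, and put one block of $u$ immediately before each of the $m$ largest blocks of $v$. This costs at least $T_{uv}-1$. The two patterns have the same number of blocks of each size per 24 requests. Thus, $T_{uv}$ differs by only a constant between $P$ and $Q$, which proves the first claim in (c).

*Three items.* Let $I$ have $8t$, $24t$, and $32t$ requests to $x$, $y$, and $z$. The items make $4t$, $12t$, and $16t$ moves, and
$$T_{xy}=8t+11t,\qquad T_{xz}=8t+12t,\qquad T_{yz}=24t+28t .$$
Hence, the right-hand side of (2) for $P$ is at least $91t-3$.

Now run $P$ on any ordering of $I$, and let

- $\alpha$ be the number of moves of $z$ of weight 3 not hit by $x$;
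- $\beta$ be the number of moves of $z$ of weight at least 2 not hit by $y$;
- $\gamma$ be the number of moves of $y$ of weight 3 not hit by $x$.

Since $x$ hits at most $4t$ moves of each other item,
$$w(z|x)\le2\cdot4t+(4t-\alpha),\qquad w(y|x)\le2\cdot4t+(3t-\gamma).$$
Since $y$ hits at most $12t$ moves of $z$, and the weights of $z$ exceed one by $16t$ in total, $w(z|y)\le12t+(16t-\beta)$. Also, $w(x|y),w(x|z)\le8t$ and $w(y|z)\le24t$. By (3), the partial cost is at most $91t+3-(\alpha+\beta+\gamma)$.

Call the stretch between a move of $z$ and its previous move, or the start, a *gap*. The gaps form $4t$ *periods* of four gaps, which precede moves of weights $1,2,2,3$. A period is *regular* if its gaps contain exactly the following moves, respectively: none; one of $y$; one of $y$; one of $y$ and one of $x$.

Over all periods, this prescribes exactly as many moves of $x$ and $y$ as exist. Of the prescribed moves, $\alpha+\beta$ are missing, so $\alpha+\beta$ moves are surplus. At most $2(\alpha+\beta)$ periods are therefore irregular.

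In a regular period, the second move of $y$ is not hit by $x$. In four consecutive regular periods, these second moves have numbers $j,j+3,j+6,j+9$ among the moves of $y$. They cover all residues modulo four, so one of them has weight 3. Splitting the periods into $t$ groups of four gives $t\le2(\alpha+\beta)+\gamma$. Thus,
$$P_W^\star(I)\le91t-t/2+3,$$
which proves (b).

For $Q$, use the ordering $(ZYZYZXYZ)^{4t}$, where each letter stands for the next whole block of that item. Every block of $x$ pays for both other items, contributing $16t$. Every block of $y$ pays for $z$, contributing $24t$. The blocks of $z$ pay $28t$ for $y$ and $12t$ for $x$. Every third block of $y$ pays for $x$; these have sizes $3,3,3,2$ periodically and contribute $11t$. So $Q_W^\star(I)\ge91t$. As $|I|=64t$, we get $c_u(Q,P)\ge155/154.5>1$. ∎

For randomized algorithms, [11] requires both properties for each outcome of the random choices. This excludes RMTF, since the decisions of $P$ on a given multiset are a possible outcome of its coin flips. Nevertheless, we show in the next section that RMTF factors in expectation.

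## 5 Worst Orderings

For a deterministic algorithm $A$, the *farthest back ordering* $\mathrm{FB}(I)$ of [11] is built one request at a time. Among the items with requests left, it requests the one that is currently last in the list of $A$.

The following estimate is implicit in [11].

**Lemma 2.** *$M(I)\le\mathrm{MTF}_W(I)\le M(I)+\binom\ell2$.*

*Proof.* Consider a pair $\{x,y\}$ and let $m=\min(n_x,n_y)$. Only the first request in a run of $I_{xy}$ can be charged, and there are at most $2m+1$ runs. If $y$ is initially behind $x$, then the projection of $\mathrm{FB}(I)$ begins with $\langle(y,x)^m\rangle$, and all these $2m$ requests are charged. Sum over the pairs. ∎

The next lemma is the key to the deterministic results. An algorithm can be cheap on $\mathrm{FB}(I)$ only if this ordering uses up some items much faster than others. But then some prefix is unbalanced, and the algorithm is more expensive on that prefix than MTF is on any ordering of it.

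**Lemma 3.** *Let $A$ be any deterministic online algorithm, and let $\beta\ge0$. If $A^\star(J)\le2S(J)+\beta$ for every prefix $J$ of $\mathrm{FB}(I)$, then*
$$A^\star(\mathrm{FB}(I))\ge2S(I)-(2^{\ell-1}-1)\beta .$$

*Proof.* Name the items $x_\ell,x_{\ell-1},\dots,x_1$ in the order in which they run out of requests, beginning with those that are never requested. Let $J_k$ be the shortest prefix of $\mathrm{FB}(I)$ containing all requests to $x_k$. These prefixes are nested, with $J_1=\mathrm{FB}(I)$. Let $v_i^k$ be the number of requests to $x_i$ in $J_k$, and put
$$d_j=\sum_{i<j}(v_j^j-v_i^j),\qquad E_k=\sum_{j>k}d_j .$$

For $i<j$, both $x_i$ and $x_j$ have requests left before each request of $J_j$. Every request in $J_j$ to one of them therefore finds the other in front when it is revealed. A request costs at least its index at that moment, so
$$A^\star(J_k)\ge\sum_{i<j\le k}(v_i^k+v_j^k)+\sum_{j>k}\sum_{i<j}(v_i^j+v_j^j). \tag{4}$$

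We compare each term with $2\min(v_i^k,v_j^k)$. For $j<k$, it is at least this quantity. For $j=k$, it exceeds this quantity by $|v_k^k-v_i^k|\ge v_k^k-v_i^k$. For $j>k$, we have $v_j^j=v_j^k$, and hence
$$v_i^j+v_j^j=2v_j^k-(v_j^j-v_i^j)\ge2\min(v_i^k,v_j^k)-(v_j^j-v_i^j).$$
Substituting into (4) yields
$$A^\star(J_k)\ge2S(J_k)+d_k-E_k\qquad(1\le k\le\ell). \tag{5}$$

By the hypothesis, $d_k\le E_k+\beta$. For $k\ge2$, this gives $E_{k-1}=E_k+d_k\le2E_k+\beta$. Since $E_\ell=0$, it follows that $E_1\le(2^{\ell-1}-1)\beta$. Now apply (5) with $k=1$, where $d_1=0$. ∎

For randomized algorithms, we need an ordering that does not depend on the state of the list. In the *even ordering* of $I$, the $i$th request to $x$ is given the time $i/n_x$. The requests are sorted by time, with ties broken according to $\mathcal L$.

Given a stationary algorithm $A$, let $G(m)=p_1+\dots+p_m$ for integers $m\ge0$, and interpolate linearly in between. As the $p_k$ are non-increasing, $G$ is non-decreasing and concave, with $G(0)=0$ and $G\le1$. Define the *profile* of $A$ by
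$$\varphi_A(\rho)=\sum_{k\ge1}p_k\bigl(G(k\rho)+\rho\,G(k/\rho)\bigr),\qquad\rho\ge1,$$
and let
$$\Phi_A(I)=\sum_{\{x,y\}}\min(n_x,n_y)\,\varphi_A\!\left(\frac{\max(n_x,n_y)}{\min(n_x,n_y)}\right).$$
Pairs with a zero count contribute zero.

**Theorem 2.** *Let $A$ be a stationary algorithm with mean age $\mu$, and let $J$ be the even ordering of $I$. Then*
$$\Phi_A(I)-\mu\ell(\ell-1)\le A^\star(J)\le A_W^\star(I)\le\Phi_A(I)+\mu\ell(\ell-1).$$
*In particular, $A$ factors.*

*Proof.* For fixed sets $Z_x$, the relative order of two items depends only on the requests to them. So $A$ has the pairwise property.

Fix any ordering of $I$ and two items $x,y$ with $n_x>0$. Let $C$ be the expected number of requests to $x$ that find $y$ in front. We show that
$$C\le\psi+\mu,\qquad\text{where }\psi=n_x\sum_kp_k\,G(kn_y/n_x),$$
and that $C\ge\psi-\mu$ for the even ordering.

For $k<i\le n_x$, let $N(i,k)$ be the number of requests to $y$ between the $(i-k)$th and the $i$th request to $x$. Condition on the age of $Z_x$ at $i$ being $k$. Then $x$ was last moved to the front on its $(i-k)$th request. It is now behind $y$ if and only if one of those $N(i,k)$ requests moved $y$.

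The set $Z_y$ is independent of $Z_x$, and it meets $N$ given consecutive integers with probability $p_1+\dots+p_N=G(N)$. The remaining case, that the age at $i$ is at least $i$, has total probability $\sum_i\sum_{k\ge i}p_k\le\mu$. Thus,
$$C=\sum_kp_k\sum_{i=k+1}^{n_x}G(N(i,k))+\theta,\qquad0\le\theta\le\mu . \tag{6}$$

For fixed $k$, each request to $y$ is counted in at most $k$ of the numbers $N(i,k)$, so their sum is at most $kn_y$. Pad the inner sum to $n_x$ terms using $G(0)=0$. By Jensen's inequality, it is at most $n_xG(kn_y/n_x)$. This proves the upper bound on $C$.

For the lower bound, we may assume $n_y>0$. In the even ordering, $N(i,k)$ is the number of integer multiples of $1/n_y$ in the interval from $(i-k)/n_x$ to $i/n_x$. The interval is half-open, on a side determined by the tie-breaking between $x$ and $y$. Use this description to define $N(i,k)$ for all $1\le i\le n_x$.

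With $s=kn_y/n_x$, each of these $n_x$ numbers is $\lfloor s\rfloor$ or $\lceil s\rceil$. Their sum is $kn_y$, since the intervals cover the circle $\mathbb R/\mathbb Z$ exactly $k$ times. As $G$ is linear between $\lfloor s\rfloor$ and $\lceil s\rceil$,
$$\sum_{i=1}^{n_x}G(N(i,k))=n_xG(s).$$
Dropping the terms with $i\le k$ loses at most $k$. Hence, (6) gives $C\ge\psi-\sum_kkp_k=\psi-\mu$.

The values of $\psi$ for $(x,y)$ and $(y,x)$ add up to the term of $\{x,y\}$ in $\Phi_A(I)$, where we take $\psi=C=0$ if the first item is never requested. Summing over the $\ell(\ell-1)$ ordered pairs proves the inequalities. Applied also to each two-item list, they show that both sides of (2) equal $\Phi_A(I)+O(1)$. ∎

**Lemma 4.** *The profile of a stationary algorithm is continuous, concave, and non-decreasing. Furthermore, $\varphi_A(1)=1+\sum_kp_k^2$ and $\lim_{\rho\to\infty}\varphi_A(\rho)=1+p_1\mu$.*

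*Proof.* Comparing slopes shows that $G(s)=\sum_j(p_j-p_{j+1})\min(s,j)$. Therefore,
$$\varphi_A(\rho)=\sum_{j,k}p_k(p_j-p_{j+1})\bigl(\min(k\rho,j)+\min(k,j\rho)\bigr).$$
Each term is continuous, concave, and non-decreasing, and tends to $p_k(p_j-p_{j+1})(j+k)$. These limits sum to $1+p_1\mu$, so the series converges uniformly and has the stated limit. Finally, $\varphi_A(1)=2\sum_{j\le k}p_jp_k=1+\sum_kp_k^2$. ∎

## 6 Algorithm Comparisons

### 6.1 Deterministic Algorithms

We can now prove the main result.

**Theorem 3.** *Let $A$ be any deterministic online algorithm, possibly using paid transpositions, and let $K=2^{\ell-1}-1$. Then $c_u(A,\mathrm{MTF})\ge1$ and*
$$c_l(A,\mathrm{MTF})\ge1-K\bigl(c_u(A,\mathrm{MTF})-1\bigr).$$
*In particular, $A$ is not better than MTF. The following conditions are equivalent.*

*(i) $A$ is at least as good as MTF.*

*(ii) $A$ is equivalent to MTF.*

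*(iii) For every $\varepsilon>0$, there is a $b$ such that $A^\star(I)\le2S(I)+\varepsilon|I|+b$ for all $I$.*

*If the inequality in (iii) holds with $\varepsilon=0$, then $A_W(I)=\mathrm{MTF}_W(I)+O(1)$, and $\mathrm{FB}(I)$ is a worst ordering for $A$ up to an additive constant.*

*Proof.* By Lemma 2, we may replace $\mathrm{MTF}_W$ by $M$ in the definitions of $c_l$ and $c_u$. If $c_u$ is infinite, the two inequalities are trivial. Otherwise, take any $\varepsilon\ge0$ with $1+\varepsilon>c_u$. There is a $b\ge0$ such that $A(J)\le(1+\varepsilon)M(J)+b$ for all $J$.

Every prefix $J$ of $\mathrm{FB}(I)$ satisfies $M(J)\le M(I)$. So Lemma 3 applies with $\beta=\varepsilon M(I)+b$, and gives
$$A_W(I)\ge A(\mathrm{FB}(I))\ge(1-K\varepsilon)M(I)-Kb .$$
Hence, $c_l\ge1-K\varepsilon$. If $c_u<1$, we could take $\varepsilon=0$ and obtain $c_l>c_u$, which is impossible. Thus, $c_u\ge1$, and letting $\varepsilon$ decrease to $c_u-1$ proves the second inequality.

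It follows that (i) implies (ii), and the converse is immediate. Since $M$ does not depend on the order of the requests, (i) states that $A(I)\le(1+\varepsilon)M(I)+O(1)$ for every $\varepsilon>0$. By (1), this is equivalent to (iii).

Finally, if $A^\star(I)\le2S(I)+b$ for all $I$, then Lemma 3 gives
$$M(I)-Kb\le A(\mathrm{FB}(I))\le A_W(I)\le M(I)+b .\qquad∎$$

The theorem says that MTF is minimal. There is no deterministic algorithm that is at least as good as all the others. To see this, consider the algorithm that never changes the list. It pays $(\ell+1)/2$ per request when all counts are equal, and $\ell$ per request when only the last item is requested, so it is incomparable with MTF. An algorithm at least as good as both would be equivalent to MTF, a contradiction.

Condition (iii) is easy to verify in many cases. The *lead* of $x$ over $y$ is the number of requests to $x$ so far minus the number of requests to $y$ so far.

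**Lemma 5.** *Let $A$ use no paid transpositions, and let $c\ge0$ be an integer. Suppose that $x$ is in front of $y$ whenever its lead over $y$ is at least $c$ and has never been larger. Then $A^\star(I)\le2S(I)+c\binom\ell2$.*

*Proof.* Consider a pair with $n_x\ge n_y$. For each integer $h$ with $c\le h<n_x-n_y$, some request to $x$ raises its lead to $h+1$ for the first time. By assumption, that request finds $x$ in front of $y$. The charge to the pair is therefore at most $n_x+n_y-(n_x-n_y-c)=2n_y+c$. ∎

**Corollary 1.** *The following deterministic online algorithms are equivalent to MTF.*

*(a) Every algorithm that is 2-competitive in the partial cost model.*

*(b) Every algorithm without paid transpositions that, on each request, moves the accessed item at least as far as one of the rules MTF, TS, and FC would move it in the current list. The rule may change arbitrarily from request to request.*

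*Proof.* An offline algorithm can sort the list by final counts using at most $\binom\ell2$ paid transpositions, and then pay partial cost $S(I)$. So (a) follows from Theorem 3.

For (b), suppose that the lead of $x$ over $y$ is at least two and has never been larger. Then the latest request to either item was to $x$, and it was not the first request to $x$. At most one request to $y$ separates it from the previous request to $x$, since otherwise the lead was larger at that time. Also, $x$ has more requests than $y$. Each of the three rules thus leaves $x$ in front of $y$, and requests to other items do not change this. Apply Lemma 5 with $c=2$, and then Theorem 3. ∎

The equivalence of MTF, TS, and FC from [11] is a special case of (b). The algorithms in (b) need not have the pairwise property. For example, alternate between MTF and TS, starting with MTF. On the list $(x,y,z)$, the sequence $\langle z,y,y\rangle$ charges two to $\{x,y\}$, while its projection costs one.

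We turn to position rules. The next theorem extends Lemma 6 and Theorem 3 of [11] from TRANS to all of them, and adds a matching upper bound.

**Theorem 4.** *For the position rule $A$ given by $f$,*
$$\mathrm{WR}_{A,\mathrm{MTF}}=\max_{1\le k\le\ell}\frac{k}{k-f(k)+1}.$$
*Hence, MTF is better than every other position rule, and $\mathrm{WR}_{\mathrm{TRANS},\mathrm{MTF}}=\ell/2$.*

*Proof.* Write $g(k)=k-f(k)+1$, and let $\lambda$ be the stated maximum. Repeatedly requesting the item at index $k$ rotates the $g(k)$ items at indices $f(k),\dots,k$, at cost $k$ per request.

We first show that $c_l\ge1$. Sort the counts, and let $r_k=n_k-n_{k+1}$, where $n_{\ell+1}=0$. Split $I$ into layers, with layer $k$ containing $r_k$ requests to each of the $k$ most frequent items. Then $M(I)=\sum_kk^2r_k$.

If $r_k>\ell^2$, put $s=\lfloor(r_k-\ell^2)/g(k)\rfloor$, and serve layer $k$ in $k$ rounds, one for each cyclic shift of its items. A round begins by arranging these items in the first $k$ positions, in the order given by the shift. This takes at most $\ell$ requests to each item, by bringing them to the front in reverse order. The round then requests the item at index $k$ a total of $s\,g(k)$ times.

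Each item takes part in the rotation in $g(k)$ rounds. It is therefore requested at most $k\ell+s\,g(k)\le r_k$ times, and at least $r_k-\ell^2-\ell$ of these requests cost $k$. Place all unused requests, including those of the layers with $r_k\le\ell^2$, at the end. The cost is at least $\sum_kk^2(r_k-\ell^2-\ell)=M(I)-O(1)$, so $c_l\ge1$.

For the upper bound, count inversions between the current list and the list sorted by final counts. Suppose that the $i$th item of the sorted list is accessed at index $k$. It passes $g(k)-1$ items, at most $i-1$ of which precede it in the sorted list. The number of inversions thus increases by at most $2i-1-g(k)$. Summing over the sequence, the values $g(k)$ add up to at most $M(I)+\binom\ell2$. Since $k\le\lambda g(k)$, we obtain $c_u\le\lambda$.

Finally, choose $k$ attaining the maximum, and request the item at index $k$ a total of $s\,g(k)$ times. This costs $s\,k\,g(k)$, while $M(I)=s\,g(k)^2$. Letting $s$ grow gives $c_u\ge\lambda$. ∎

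### 6.2 Randomized Algorithms

By Theorem 2, comparing two stationary algorithms reduces to comparing two functions of one variable.

**Theorem 5.** *Let $A$ and $B$ be stationary algorithms. Then $c_l(A,B)$ and $c_u(A,B)$ are the infimum and the supremum, over nonempty $I$, of*
$$\frac{|I|+\Phi_A(I)}{|I|+\Phi_B(I)}.$$
*For every $\ell\ge2$, the algorithm $A$ is at least as good as $B$ if and only if $\varphi_A\le\varphi_B$ on $[1,\infty)$. In the partial cost model, $c_l^\star(A,B)=\inf\varphi_A/\varphi_B$ and $c_u^\star(A,B)=\sup\varphi_A/\varphi_B$.*

*Proof.* By Theorem 2, $A_W(I)=|I|+\Phi_A(I)+O(1)$, and likewise for $B$. Repeating $I$ multiplies $|I|$, $\Phi_A(I)$, and $\Phi_B(I)$ by the same factor and makes the additive constants negligible. This proves the first claim.

Any inequality $\varphi_A\le c\,\varphi_B$ or $\varphi_A\ge c\,\varphi_B$ carries over to $\Phi_A$ and $\Phi_B$ term by term. Conversely, requests to just two items, with counts $m$ and $\rho m$, give $\Phi_A(I)=m\varphi_A(\rho)$ for any rational $\rho\ge1$. The other claims follow by continuity. ∎

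**Corollary 2.** *A stationary algorithm $A$ is at least as good as MTF if and only if $p_1\mu\le1$. In that case,*
$$\mathrm{WR}_{A,\mathrm{MTF}}=\frac{2+(\ell-1)\bigl(1+\sum_kp_k^2\bigr)}{2\ell}.$$
*In particular, $\mathrm{WR}_{\mathrm{BIT},\mathrm{MTF}}=\frac{3\ell+1}{4\ell}$ and $\mathrm{WR}_{\mathrm{RMTF},\mathrm{MTF}}=\frac{2\ell+1}{3\ell}$.*

*Proof.* The profile of MTF is the constant 2, so the first claim follows from Theorem 5 and Lemma 4. Since $\varphi_A$ is non-decreasing,
$$\frac{|I|+\Phi_A(I)}{|I|+2S(I)}\ge\frac{|I|+\varphi_A(1)S(I)}{|I|+2S(I)}.$$
As $\varphi_A(1)\le2$, the right-hand side is smallest when $S(I)/|I|$ is largest. By (1), this happens when all counts are equal, and then the inequality is an equality. This gives the formula.

For BIT, $p_1\mu=\frac34$ and $\sum p_k^2=\frac12$. For RMTF, $p_1\mu=1$ and $\sum p_k^2=\frac13$. ∎

The profiles also quantify the incomparability found in [11].

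**Corollary 3.** *For every $\ell\ge2$, $c_l^\star(\mathrm{BIT},\mathrm{RMTF})=\frac78$ and $c_u^\star(\mathrm{BIT},\mathrm{RMTF})=\frac98$.*

*Proof.* For BIT, $G(s)=\min(s,2)/2$, so $\varphi_{\mathrm{BIT}}(\rho)=\frac54+\frac14\min(\rho,2)$. For RMTF, Lemma 4 gives $\varphi(1)=\frac43$ and limit 2. From $G(m)=1-2^{-m}$, summing geometric series gives $\varphi(2)=\frac67+\frac67=\frac{12}7$.

On $[1,2]$, the profile of BIT is linear and that of RMTF is concave. Their ratio is therefore at most its larger endpoint value, which is $\frac98$, attained at $\rho=1$. It is at least $\frac32/\frac{12}7=\frac78$. On $[2,\infty)$, the ratio is non-increasing, starts at $\frac{49}{48}$, and tends to $\frac78$. ∎

We finish by determining how much randomization can gain. In *Perturbed Frequency-Count* (PFC), each item $x$ independently draws $U_x$ uniformly from $[0,1]$. After $i\ge1$ requests, its key is $\sqrt i+U_x$. The list is kept sorted by decreasing key, with the unrequested items last, in their initial order. Only the key of the accessed item changes, and it increases, so free transpositions suffice.

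**Theorem 6.** *PFC is at least as good as every deterministic or randomized online algorithm, and $\mathrm{WR}_{\mathrm{PFC},\mathrm{MTF}}=\frac{\ell+1}{2\ell}$.*

*Proof.* Let $n=|I|\ge1$. We prove, for every online algorithm $B$, that
$$\mathrm{PFC}^\star(I)\le S(I)+6\tbinom\ell2\sqrt n,\qquad B_W^\star(I)\ge S(I)-2\tbinom\ell2\sqrt n . \tag{7}$$
Since $B_W(I)\ge n$, this gives $c_u(\mathrm{PFC},B)\le1$. It also gives $\mathrm{PFC}_W(I)=n+S(I)+O(\sqrt n)$, so the ratio to MTF follows from Lemma 2 and (1).

For the first bound, fix a pair and let $h(s)=\Pr[U_y-U_x>s]$. This function is non-increasing and 1-Lipschitz, vanishes for $s\ge1$, and satisfies $h(-s)=1-h(s)$. When the current counts are $(i,j)\ne(0,0)$, the item $x$ is behind $y$ with probability $h(\sqrt i-\sqrt j)$. Using this expression at $(0,0)$ as well causes an error of at most one.

Call a request to the pair *outward* if it increases $|i-j|$, and *inward* otherwise. There are $\min(n_x,n_y)$ inward requests. Match an inward request from difference $d+1$ to $d$ with the latest earlier outward request from $d$ to $d+1$.

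By symmetry, suppose that the outward request is to $x$, at counts $(j+d,j)$. The inward request is then to $y$, at counts $(j'+d+1,j')$ with $j'\ge j$. By concavity of the square root, their total expected charge is
$$h(\sqrt{j+d}-\sqrt j)+1-h(\sqrt{j'+d+1}-\sqrt{j'})\le1+\sqrt{j+d+1}-\sqrt{j+d}.$$
The excesses over one sum to at most $\sqrt{n_x}+\sqrt{n_y}\le2\sqrt n$.

The unmatched outward requests have distinct values of $d$. Such a request has positive expected charge only if $\sqrt{j+d}-\sqrt j<1$, which implies $d<2\sqrt n$. They contribute at most $2\sqrt n+1$. In total, the pair is charged at most $\min(n_x,n_y)+6\sqrt n$.

For the second bound, give $B$ a uniformly random ordering of $I$. Suppose that $r$ requests remain, $r_x$ of them to $x$. Conditioned on the past, the next request is to $x$ with probability $r_x/r$. Whatever the current list is, the expected partial cost of that request is at least $\sum_{\{x,y\}}\min(r_x,r_y)/r$.

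The variable $r_x$ is hypergeometric, so $r_x/r$ has mean $n_x/n$ and standard deviation at most $1/(2\sqrt r)$. Hence,
$$\mathbb E\bigl[\min(r_x,r_y)/r\bigr]\ge\min(n_x,n_y)/n-1/\sqrt r .$$
Sum over $r=1,\dots,n$ and over all pairs. Some ordering costs at least the average, which proves (7). ∎

## 7 Open Problems

The constant $2^{\ell-1}-1$ in Theorem 3 does not affect the characterization, but it does govern what can be said about algorithms that are almost as good as MTF. We do not know whether it can be replaced by a polynomial in $\ell$. It would also be interesting to describe the minimal deterministic algorithms that are incomparable with MTF.

Theorem 2 uses that the age probabilities are non-increasing. This can fail for the more general critical request algorithms of [3]. Which of those algorithms factor remains open, and Theorem 1 shows that not all of them do.
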